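\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oS}{\mathring{\mathcal{S}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\RMAX}{\mathcal{R}_{\mathrm{MAX}}}

\title{Maximal-Error Channel Codes for Relayless Networks:\\
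Sharp Thresholds for Encoder Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Muramatsu characterized the average-error capacity region of relayless networks with a general message access structure. We determine exactly when this region is achievable for every channel under the maximal error criterion. Each subset of encoders may share an independent key of fair bits, which the decoders do not see. Two messages \emph{cross} if neither of their sets of holders contains the other. Let $\beta_n$ be the minimum, over crossing pairs, of the number of key bits known to all holders of at least one of the two messages, where $n$ is the block length. For vanishing error, the two regions coincide for every general channel if and only if $\beta_n\geq\log_2n-O(1)$, and for every stationary memoryless channel if and only if $\beta_n\to\infty$. For a fixed error probability in $(0,1)$ and deterministic decoders, the condition for general channels is $\beta_n-\log_2n\to\infty$.
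\end{abstract}

\section{Introduction}

We study networks in which several encoders, each holding some of the messages, transmit to several decoders without relays or feedback. Broadcast, multiple-access and interference channels are special cases. For any assignment of messages to encoders and any general channel, Muramatsu \cite[Theorem 1]{M22} showed that the capacity region equals a region $\RIT$ described by spectral entropy rates. Earlier formulas appear in \cite{SV06}\cite{MM18}. The error probability in \cite{M22} is averaged over independent uniform messages. A code can therefore fail with certainty on some message tuples, and nothing is guaranteed for correlated messages.

We strengthen this theorem by requiring a small error probability for \emph{every} message tuple. We give a necessary and sufficient condition for $\RIT$ to remain the capacity region of every channel. The condition involves only the access structure and the lengths of the random keys held by the encoders, and it can be checked on pairs of messages. Achievability rests on a one-shot precoder that turns any average-error code into a maximal-error code. When the condition for general channels fails, there is a channel on which two messages cannot both have positive rate, although $\RIT$ allows each of them one bit per channel use.

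The closest earlier results concern one or two encoders. The two criteria give the same region for broadcast channels (Willems \cite{W90}), but not for multiple-access channels with deterministic encoders (Dueck \cite{D78}). Cai \cite{C14} closed the gap for the memoryless multiple-access channel by giving one encoder a key of negligible rate. Noorzad, Effros and Langberg \cite{NEL} closed it with a facilitator that sees both messages and sends about $\log n$ bits to each encoder; even a constant number of such bits can enlarge the maximal-error region \cite{NLE}. Keys of logarithmic length, shared with the receiver, are also familiar from adversarial channels \cite{A78}\cite{L04}. What is new here is the exact condition, for all access structures and all placements of the keys, together with its necessity. For example, with private messages and vanishing error, $\frac12\log n-O(1)$ private bits per encoder are necessary and sufficient for the class of general channels. With partially common messages, even unlimited private randomness can be insufficient.

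We write $v_{\U}\equiv\{v_u\}_{u\in\U}$, and $\log$ has base $2$. The finite sets $\I$, $\J$ and $\cS$ index the encoders, decoders and messages, and $\sigma\equiv|\cS|$. A general channel is any sequence $\{\mu_{Y^n_{\J}|X^n_{\I}}\}_{n\geq1}$ of conditional distributions. As in \cite{M22}, Encoder $i$ sends $n$ letters from a finite alphabet, and the output alphabets are arbitrary. Dependence on $n$ is often suppressed.

\section{Message and Key Access Structure}
\label{sec:access}

Message $s$ is held by the encoders in a nonempty set $\I(s)\subset\I$, so Encoder $i$ holds $\cS(i)\equiv\{s:i\in\I(s)\}$. Decoder $j$ must reproduce the messages in $\D(j)\subset\cS$. We assume that every message belongs to some $\D(j)$.

Messages $s$ and $t$ \emph{cross} if neither of $\I(s)$ and $\I(t)$ contains the other. A set of messages with no crossing pair is a \emph{chain}. We number the messages $1,\ldots,\sigma$ so that $|\I(s)|$ is nonincreasing. Then
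\begin{equation}
 \I(t)\supset\I(s)\quad\text{whenever $t<s$ and $s,t$ do not cross.}
 \label{eq:order}
\end{equation}

For each nonempty $\I'\subset\I$, the encoders in $\I'$, and no one else, observe a key $K_{\I'}$ of $b_n(\I')\in\{0,1,\ldots,\infty\}$ fair bits. The keys are independent of each other, of the messages and of the channel noise. We identify a key with its index $\I'$ and write $K$ for the collection of all keys. The keys known to all holders of Message $s$ form the set
\[
 \fK(s)\equiv\{\I':\I'\supset\I(s)\}.
\]
Define
\begin{equation}
 b_n(s,t)\equiv\sum_{\I'\in\fK(s)\cup\fK(t)}b_n(\I'),
 \qquad
 \beta_n\equiv\min_{s,t\ \text{crossing}}b_n(s,t),
 \label{eq:beta}
\end{equation}
with $\beta_n\equiv\infty$ if no pair crosses.

\begin{example}[Nested messages]
In a broadcast channel no pair crosses. The same holds for two encoders when one holds every message of the other. In both cases $\beta_n=\infty$ without any key.
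\end{example}

\begin{example}[Private messages]
\label{ex:private}
Suppose that there are at least two messages, each held by its own encoder. If every encoder has $b_n$ private bits and no key is shared, then $\beta_n=2b_n$.
\end{example}

\begin{example}[Partially common messages]
\label{ex:partial}
In \cite[Example 3]{M22}, the messages are $1,3,12,23,123$, where each label lists the holders. If all private keys are infinite, only the crossing pair $12,23$ matters, and
$\beta_n=b_n(\{1,2\})+b_n(\{2,3\})+b_n(\{1,2,3\})$.
\end{example}

\begin{lem}
\label{lem:group}
Let $\I(s)=\{i_1,\ldots,i_q\}$. The keys outside $\fK(s)$ can be divided into $q$ possibly empty groups so that Encoder $i_\nu$ observes no key in the $\nu$-th group.
\end{lem}
\begin{IEEEproof}
Put $K_{\I'}$ in the group of the smallest $\nu$ with $i_\nu\notin\I'$.
\end{IEEEproof}

\section{Capacity Region}

In a code with message sets $\M_s$, the input of Encoder $i$ is a function of $m_{\cS(i)}$ and of the keys it observes. The output of Decoder $j$ is a function of $Y^n_j$. Let $e(m_{\cS})$ be the probability, over keys and channel, that some decoder errs when $m_{\cS}$ is sent. Let $e_{\mathrm{av}}$ and $e_{\max}$ be its average and maximum over $m_{\cS}$. Note that $e_{\max}$ bounds the error under every joint distribution of the messages.

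A code sequence \emph{has rates} $R_{\cS}\geq0$ if $\liminf_n\frac1n\log|\M_s|\geq R_s$ for all $s$. For $\e\in[0,1)$, let $\ROP(\e)$ be the set of rates of code sequences with $\limsup_ne_{\mathrm{av}}\leq\e$. Define $\RMAX(\e)$ in the same way with $e_{\max}$. Both sets are closed, by a diagonal argument. All randomness can be fixed without increasing $e_{\mathrm{av}}$. Hence $\ROP(\e)$ does not depend on the keys, and $\ROP(0)$ is the capacity region of \cite{M22}.

Let $\fI\equiv\{\I(s):s\in\cS\}$. For $\I'\in\fI$, put $\cS(\I')\equiv\{s:\I(s)=\I'\}$ and $\oS(\I')\equiv\{s:\I(s)\supsetneq\I'\}$. Consider, for each $n$, discrete auxiliary sources $Z_{\cS}$ and inputs with joint law
\begin{equation}
 \mu(y_{\J}|x_{\I})\prod_{i\in\I}\mu(x_i|z_{\cS(i)})
 \prod_{\I'\in\fI}\mu(z_{\cS(\I')}|z_{\oS(\I')}).
 \label{eq:law}
\end{equation}
Given $R_{\cS},r_{\cS}\geq0$ and $\gamma>0$, let $\T_\gamma$ be the event that
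\begin{align}
 -\tfrac1n\log\mu(Z_{\cS'}|Z_{\oS(\I')})
 &\geq\sum_{s\in\cS'}[R_s+r_s]-\gamma,
 \label{eq:enc}\\
 -\tfrac1n\log\mu(Z_{\D'}|Y_j,Z_{\D(j)\setminus\D'})
 &\leq\sum_{s\in\D'}r_s+\gamma
 \label{eq:dec}
\end{align}
for all $\I'\in\fI$, $j\in\J$ and all nonempty $\cS'\subset\cS(\I')$, $\D'\subset\D(j)$. We say that $R_{\cS}\in\RIT(\e)$ if some sequence of laws (\ref{eq:law}) and some $r_{\cS}$ satisfy $\liminf_n\Prob(\T_\gamma)\geq1-\e$ for every $\gamma>0$. For $\e=0$ this restates the spectral entropy inequalities of \cite{M22}, so $\RIT(0)=\RIT$.

\begin{thm}
\label{thm:main}
Fix the access structure, the sets $\D(j)$ and the key lengths. For every channel and every $\e\in[0,1)$,
\begin{equation}
 \RMAX(\e)\subset\ROP(\e)=\RIT(\e).
 \label{eq:base}
\end{equation}
Moreover:
\begin{enumerate}
 \item $\RMAX(0)=\RIT(0)$ for every general channel if and only if
 $\liminf_n[\beta_n-\log n]>-\infty$.
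 \item For each $\e\in(0,1)$, $\RMAX(\e)=\RIT(\e)$ for every general channel if and only if
 $\beta_n-\log n\to\infty$.
 \item $\RMAX(0)=\RIT(0)$ for every stationary memoryless channel if and only if
 $\beta_n\to\infty$.
\end{enumerate}
\end{thm}

The inclusion in (\ref{eq:base}) is trivial. The equality is \cite[Theorem 1]{M22} when $\e=0$, and its extension to $\e>0$ uses known methods; Appendix~\ref{app:average} proves it for completeness. Our contribution is Parts 1)--3) and the following quantitative form.

\begin{thm}
\label{thm:sharp}
\begin{enumerate}
 \item Let $\e\in[0,1)$, and suppose that the corresponding condition in Part 1) or 2) of Theorem~\ref{thm:main} fails. Then there are a crossing pair $s,t$ and a deterministic general channel such that $\RIT(\e)$ contains a point with $R_s=R_t=1$, while every point of $\RMAX(\e)$ has $\min\{R_s,R_t\}=0$.
 \item Suppose that $\beta_n$ is finite and $\beta_n=o(n)$. For every stationary memoryless channel, every $R_{\cS}\in\RIT(0)$ and every $\theta\in(0,1)$, there are codes with rates $\theta R_{\cS}$ and $e_{\max}=O(2^{-\beta_n})$. For some such channel with finite alphabets and some $R_{\cS}$ and $\theta$, the bound $e_{\max}=o(2^{-\beta_n})$ is impossible.
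\end{enumerate}
\end{thm}

The converse parts are proved in Section~\ref{sec:converse}, and the achievability parts in Sections~\ref{sec:code} and~\ref{sec:proof}. Evaluating (\ref{eq:beta}) gives the following.

\begin{cor}
Consider the property that $\RMAX(0)=\RIT(0)$ for every general channel.
\begin{enumerate}
 \item Without keys, it holds if and only if $\cS$ is a chain.
 \item With unlimited private randomness and no shared key, it holds if and only if the messages held by two or more encoders form a chain. In particular, it fails in Example~\ref{ex:partial}.
 \item In Example~\ref{ex:private}, it holds if and only if $b_n\geq\frac12\log n-O(1)$.
\end{enumerate}
In the first two cases, any failure already occurs for a stationary memoryless channel.
\end{cor}

\begin{rem}
Stochastic decoders do not change $\RMAX(0)$: replacing each decoder by its most probable output multiplies $e_{\max}$ by at most $2|\J|$. When the condition of Theorem~\ref{thm:main} fails, we do not determine $\RMAX(\e)$ for each individual channel.
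\end{rem}

\section{Decomposition Consistent with Access Structure}

Our encoders will look up an index in a table addressed by the keys. This section decomposes an average over the keys into terms that depend on few tables.

Let $\fK$ be a finite set of independent keys, where key $c$ is uniform on $N_c$ values. Let $\{U_s\}$ be finitely many independent random variables with finite alphabets, and let $\fK(s)\subset\fK$ be arbitrary. A \emph{table} $T_s$ assigns a value of $U_s$ to each value of the keys in $\fK(s)$, and $T_s(K)$ denotes the selected entry. In \emph{random tables}, all entries are independent, and those of $T_s$ are distributed as $U_s$. For $\fL\subset\fK$, define
\[
 \pi(\fL)\equiv\prod_{c\in\fL}\frac1{N_c}\prod_{c\notin\fL}\Bigl(1-\frac1{N_c}\Bigr),
 \qquad
 \cS[\fL]\equiv\{s:\fK(s)\subset\fL\}.
\]

\begin{lem}
\label{lem:decomp}
For every real function $\varphi$ of $\{U_s\}$, there are real functions $\varphi_{\fL}$ of the tables $T_{\cS[\fL]}$ such that
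\begin{equation}
 \Ex_K\bigl[\varphi(\{T_s(K)\})\bigr]
 =\sum_{\fL\subset\fK}\pi(\fL)\,\varphi_{\fL}(T_{\cS[\fL]})
 \label{eq:decomp}
\end{equation}
for all tables. For random tables, $\Ex[\exp\varphi_{\fL}]=\Ex[\exp\varphi(\{U_s\})]$ for every $\fL$.
\end{lem}
\begin{IEEEproof}
We use induction on $|\fK|$, the case $\fK=\emptyset$ being trivial. Pick a key $c$ and put $N\equiv N_c$. Let $W$ collect the $U_s$ with $c\in\fK(s)$, and let $V$ collect the others. Define
\begin{align*}
 \varphi^0(v)&\equiv\ln\Ex[\exp\varphi(v,W)],\\
 \varphi^1(v,w_1,\ldots,w_N)&\equiv\varphi^0(v)+\sum_{k=1}^N[\varphi(v,w_k)-\varphi^0(v)].
\end{align*}
Then
\begin{equation}
 \frac1N\sum_{k=1}^N\varphi(v,w_k)
 =\Bigl(1-\frac1N\Bigr)\varphi^0(v)+\frac1N\varphi^1(v,w_1,\ldots,w_N).
 \label{eq:onekey}
\end{equation}
For each $v$, the variable $\exp[\varphi(v,W)-\varphi^0(v)]$ has mean $1$. Hence, with independent copies $W_1,\ldots,W_N$ of $W$, both $\exp\varphi^0$ and $\exp\varphi^1$ have the same mean as $\exp\varphi$.

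If $c\in\fK(s)$, a table for $U_s$ is the same as a table for an $N$-tuple of independent copies of $U_s$, addressed by $\fK(s)\setminus\{c\}$. Average (\ref{eq:onekey}) over the remaining keys, and apply the induction hypothesis to $\varphi^0$ and $\varphi^1$. The function $\varphi^0$ involves no table addressed by $c$, so it yields the terms with $c\notin\fL$. The function $\varphi^1$ yields those with $c\in\fL$.
\end{IEEEproof}

For the keys of Section~\ref{sec:access} with finite lengths, $\pi$ includes key $\I'$ in $\fL$ independently with probability $2^{-b_n(\I')}$. Two messages $s,t$ thus both lie in $\cS[\fL]$ with probability $2^{-b_n(s,t)}$, and
\begin{equation}
 \rho'\equiv\sum_{\fL:\ \cS[\fL]\text{ is not a chain}}\pi(\fL)
 \ \leq\ \rho\equiv\sum_{\{s,t\}\text{ crossing}}2^{-b_n(s,t)}.
 \label{eq:rho}
\end{equation}
This is why only pairs of messages appear in Theorem~\ref{thm:main}.

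\section{Proof of the Converse}
\label{sec:converse}

For a crossing pair $s,t$, we fix Encoders $i\in\I(s)\setminus\I(t)$ and $i'\in\I(t)\setminus\I(s)$. In both channels below, all decoders receive the same output. Messages other than $s$ and $t$ are held at fixed values, which does not increase $e_{\max}$.

\subsection{General Channels}

We prove Part 1) of Theorem~\ref{thm:sharp}, which gives necessity in Parts 1) and 2) of Theorem~\ref{thm:main}.

Since the condition fails, there are a crossing pair $s,t$ and an infinite set $\mathcal N$ of block lengths along which $\kappa\equiv2^{b_n(s,t)}$ is $o(n)$ if $\e=0$, and $O(n)$ if $\e>0$. Put $p\equiv\kappa/n$ in the first case and $p\equiv\e$ in the second. After deleting finitely many elements of $\mathcal N$, we have, along $\mathcal N$,
\begin{equation}
 1/n\leq p<1,\qquad p\to\e,\qquad \kappa\log(1/p)=O(n).
 \label{eq:p}
\end{equation}

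For a positive integer $l$, let
\[
 A\equiv\lceil2^{2n/l}\rceil,\qquad h\equiv\lfloor n/(l\log(1/p))\rfloor.
\]
An \emph{$l$-array} is a pair of $A\times n^2$ matrices $(u_{a\omega})$ and $(v_{a\omega})$ with entries in $\{0,1\}^n\cup\{*\}$, such that within each matrix no binary word occurs in two different rows. For $\cH\subset\{0,1\}^n\times\{0,1\}^n$, let $w_{aa'}(\cH)$ be the fraction of columns $\omega$ with $(u_{a\omega},v_{a'\omega})\in\cH$. Put $\zeta_{aa'}\equiv\max_{|\cH|\leq h}w_{aa'}(\cH)$.

\begin{lem}
\label{lem:set}
For all large $n\in\mathcal N$, there is a set $\E\subset\{0,1\}^n\times\{0,1\}^n$ with $|\E|\leq(p+1/n)4^n$ and the following property. For every $l\leq\sqrt n$, every $l$-array has rows $a,a'$ such that
\begin{equation}
 w_{aa'}(\E^{\complement})\leq(1+1/n)(1-p)(1-\zeta_{aa'}).
 \label{eq:set}
\end{equation}
\end{lem}
\begin{IEEEproof}
Put each pair of words in $\E$ independently with probability $p$. By Chebyshev's inequality, the size bound holds with probability tending to $1$.

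Fix an $l$-array and rows $a,a'$. A set of at most $h$ pairs attaining $\zeta_{aa'}$ lies in $\E$ with probability at least $p^h\geq2^{-n/l}$. Given this event, $w_{aa'}(\E^{\complement})$ has mean at most $(1-p)(1-\zeta_{aa'})$. By Markov's inequality, (\ref{eq:set}) therefore holds with probability at least $2^{-n/l}/(n+1)$.

The $A^2$ measures $w_{aa'}$ have disjoint supports, so these events are independent. They all fail with probability at most
\[
 \exp\bigl(-A^22^{-n/l}/(n+1)\bigr)\leq\exp\bigl(-A2^{\sqrt n}/(n+1)\bigr).
\]
There are at most $(2^n+1)^{2An^2}=\exp(O(An^3))$ $l$-arrays. A union bound over these and over $l\leq\sqrt n$ completes the proof.
\end{IEEEproof}

We now define the channel. Take $\E$ from Lemma~\ref{lem:set} for large $n\in\mathcal N$, and $\E\equiv\emptyset$ otherwise. Every encoder sends two words of $\{0,1\}^n$. The output is $(u,v)$ if all holders of $s$ send $u$ as their first word, all holders of $t$ send $v$ as their second word, and $(u,v)\notin\E$. In every other case the output is an erasure. Uncoded transmission has $e_{\mathrm{av}}=|\E|/4^n$. Hence the point with $R_s=R_t=1$ and all other rates zero lies in $\ROP(\e)=\RIT(\e)$.

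Suppose that a code sequence has $R_s,R_t>0$ and $e_{\max}\leq\e+o(1)$. Fix $l$ with $R_s,R_t>7/l$, and let $n\in\mathcal N$ be large. Discard the value of Message $s$ that a chosen decoder of $s$ outputs on an erasure, and keep $M\equiv\lceil2^{7n/l}\rceil$ values of each of the two messages. Let $u(m,K)$ be the first word of Encoder $i$, and $v(m',K)$ the second word of Encoder $i'$. Here $m$ and $m'$ are the values of Messages $s$ and $t$. Success now implies that the output is $(u(m,K),v(m',K))\notin\E$.

\emph{Step 1: the output concentrates on $O(\kappa)$ pairs.}
We use the Loomis--Whitney inequality for product probability spaces \cite{F92}. It states that if $q\geq2$ variables are independent and the event $\mathcal A_\nu$ does not depend on the $\nu$-th of them, then
$\Prob(\bigcap_\nu\mathcal A_\nu)^{q-1}\leq\prod_\nu\Prob(\mathcal A_\nu)$.

Fix $(m,m')$ and condition on the keys in $\fK(s)\cup\fK(t)$. Let $q\equiv|\I(s)|$. Let $\eta_\nu(x)$ be the probability that the $\nu$-th holder of $s$ sends the first word $x$, and $\eta(x)$ the probability that all holders do. For $q\geq2$, Lemma~\ref{lem:group} and the arithmetic--geometric mean inequality give
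\[
 \sum_x\eta(x)^{1-1/q}\leq\sum_x\prod_\nu\eta_\nu(x)^{1/q}\leq1.
\]
Thus, for $\tau\in(0,1)$, the words with $\eta(x)<\tau$ have total $\eta$-mass at most $\tau^{1/q}$. This also holds for $q=1$, where $\eta$ is a point mass. At most $1/\tau$ words have $\eta(x)\geq\tau$. The same reasoning applies to $t$.

Choose a constant $\tau$ with $2\tau^{1/|\I|}\leq(1-\e)/3$. Taking the union over the $\kappa$ values of the conditioned keys, we obtain a set $\cH_{mm'}$ of at most $\kappa/\tau^2$ pairs such that
\[
 \Prob(\text{success with output in }\cH_{mm'})\geq\tfrac23(1-\e)-o(1).
\]

\emph{Step 2: sampling the keys.}
Following Newman \cite{N91}, draw independent copies $k_1,\ldots,k_{n^2}$ of $K$. By Hoeffding's inequality, an empirical frequency falls $n^{-1/4}$ below its mean with probability at most $\exp(-2n^{3/2})$. There are only $2^{O(n)}$ pairs $(m,m')$. We can therefore fix the samples so that, for every pair, success occurs on a fraction at least $1-\e-o(1)$ of them, and success with output in $\cH_{mm'}$ on a fraction at least $(1-\e)/2$.

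\emph{Step 3: forming an array.}
Draw $m_1,\ldots,m_A$ and $m'_1,\ldots,m'_A$ independently and uniformly. Put $u_{a\omega}\equiv u(m_a,k_\omega)$ and $v_{a\omega}\equiv v(m'_a,k_\omega)$. Call $(a,a',\omega)$ \emph{spoiled} if $(m_a,m'_{a'},k_\omega)$ is a success and $u_{a\omega}$ or $v_{a'\omega}$ also occurs in another row of its matrix.

Given all draws except $m_a$, the other rows of the first matrix contain at most $An^2$ words. For each such word $x$, at most one value of $m_a$ is decoded correctly from $(x,v_{a'\omega})$. The second matrix is treated in the same way. The expected number of spoiled triples is thus at most $2A^3n^4/M\to0$.

Fix draws with no spoiled triple, and replace by $*$ every word that occurs in two rows of its matrix. The result is an $l$-array that retains all successes. For all $a,a'$, it satisfies
\[
 w_{aa'}(\E^{\complement})\geq1-\e-o(1),\qquad
 \zeta_{aa'}\geq\frac{1-\e}2\min\Bigl\{1,\frac{h\tau^2}{\kappa}\Bigr\}.
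\]
By (\ref{eq:p}), the last bound is at least a constant $\zeta>0$ for large $n$. Then (\ref{eq:set}) yields $1-\e\leq(1-\e)(1-\zeta)$ in the limit, a contradiction.
\hfill\IEEEQED

\subsection{Stationary Memoryless Channels}

The next channel is inspired by Dueck's example \cite{D78}. It adds a test that forces the holders of a message to agree, which makes their separate randomness useless.

Each encoder sends a letter $(u,v,\xi)\in\{0,1\}\times\{0,1\}\times\{0,1\}^6$. The output letter has three components:
\begin{itemize}
 \item $Y'$ equals $u_i$ if all holders of $s$ send the same $u$, and is a fresh fair coin otherwise;
 \item $Y''$ equals $v_{i'}$ if all holders of $t$ send the same $v$, and is a fresh fair coin otherwise;
 \item $Y'''$ equals $\xi_i$ if $u_i\neq v_{i'}$, and $\xi_{i'}$ otherwise.
\end{itemize}
Let $Z_s=(u,\xi_i)$ and $Z_t=(v,\xi_{i'})$ be independent uniform sequences, let the holders of each message agree, and let the other sources be constant. Per letter, each of $Z_s,Z_t$ has entropy $7$. Given the output, each has entropy $3$, whether or not the other is known. With $r_s=r_t=3$, the law of large numbers shows that $R_s=R_t=4$, with all other rates zero, lies in $\RIT(0)$.

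\begin{lem}
\label{lem:dmc}
There is $\delta>0$ such that, for all $n\geq1/\delta$ and all key lengths, every code for this channel with $\log|\M_s|,\log|\M_t|\geq(4-\delta)n$ has $e_{\max}\geq\delta2^{-b_n(s,t)}$.
\end{lem}
\begin{IEEEproof}
Suppose not. Fixing the keys in $\fK(s)\cup\fK(t)$ multiplies $e_{\max}$ by at most $2^{b_n(s,t)}$. After discarding messages if necessary, we obtain codes with $n\to\infty$ that do not use these keys and satisfy $\log|\M_s|=4n-o(n)$, $\log|\M_t|=4n-o(n)$ and $e_{\max}\to0$. Below, all symbols denote blocks of length $n$, and $d$ is Hamming distance.

First let $M_s$ and $M_t$ be independent and uniform. Fano's inequality gives
\[
 8n-o(n)\leq H(Y)-H(Y|X_{\I}).
\]
Here $H(Y)\leq8n$, and $H(Y|X_{\I})$ is the expected number of coins tossed by the channel. That number is therefore $o(n)$, and $H(Y'),H(Y'')\geq n-o(n)$. In particular, $\Ex[d(u_i,u_{i_\nu})]=o(n)$ for every holder $i_\nu$ of $s$.

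Replace the groups of keys in Lemma~\ref{lem:group} by independent copies, one group at a time. The $\nu$-th replacement leaves $u_{i_\nu}$ unchanged. By the triangle inequality, it changes $u_i$ in $o(n)$ positions on average. Hence $\Ex[d(u_i(M_s,K),u_i(M_s,K'))]=o(n)$ for an independent copy $K'$ of $K$. Fixing $K'$ gives a function $\bar u$, and the same argument gives $\bar v$, such that
\begin{equation}
 \Ex[d(u_i(M_s,K),\bar u(M_s))]=o(n),\qquad
 \Ex[d(v_{i'}(M_t,K),\bar v(M_t))]=o(n).
 \label{eq:close}
\end{equation}
Since $\Ex[d(Y',\bar u(M_s))]=o(n)$, we have $H(Y'|\bar u(M_s))=o(n)$. So $H(\bar u(M_s))\geq n-o(n)$, and likewise for $\bar v(M_t)$.

By Marton's inequality \cite{M86}, a law on $\{0,1\}^n$ with entropy $n-\Delta$ can be coupled to the uniform law with expected distance at most $\sqrt{n\Delta(\ln2)/2}$. We can thus couple $\bar u(M_s)$ and $\bar v(M_t)$ with expected distance $o(n)$. Given the coupled words, draw $M_s$ and $M_t$ independently and uniformly from their preimages, and draw $K$ independently. Each message is still uniform, so (\ref{eq:close}) still holds. Moreover, $I(M_s;M_t)\leq H(\bar u(M_s))\leq n$.

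Send these dependent messages. Now $\Ex[d(u_i,v_{i'})]=o(n)$. Hence $Y'''$ differs from $\xi_{i'}$, a function of $(M_t,K)$, in $o(n)$ positions on average, and $H(Y|M_t,K)\leq2n+o(n)$. Since $e_{\max}\to0$, Fano's inequality applies again and gives
\[
 3n-o(n)\leq H(M_s|M_t,K)\leq H(Y|M_t,K)+H(M_s|Y)\leq2n+o(n),
\]
a contradiction.
\end{IEEEproof}

If $\beta_n\not\to\infty$, some crossing pair has $b_n(s,t)$ bounded along a subsequence. Lemma~\ref{lem:dmc} then excludes $R_s=R_t=4$ from $\RMAX(0)$, which proves necessity in Part 3) of Theorem~\ref{thm:main}. For the lower bound in Part 2) of Theorem~\ref{thm:sharp}, take $\theta\in(1-\delta/4,1)$ and a pair that attains $\beta_n$ infinitely often.

\section{Construction of Channel Code}
\label{sec:code}

Fix a block length and finite key lengths. We start from any \emph{base code} without keys, with message sets $\U_s$, error function $e_0(u_{\cS})$ and average error at most $\e_0$. For example, it may be the sparse-matrix code of \cite{M22} with its randomness fixed. Choose $\lambda>0$ and $\gamma\in(0,1]$, and put
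\[
 B\equiv\ln\Bigl(4\sigma\prod_s|\U_s|\Bigr),\qquad
 L\equiv\lceil2B/\gamma\rceil,\qquad
 N_s\equiv\prod_{\I'\in\fK(s)}2^{b_n(\I')},\qquad
 \Lambda\equiv\ln\bigl(1+\e_0(\exp\lambda-1)\bigr).
\]
Apply Lemma~\ref{lem:decomp} to $\varphi\equiv\lambda e_0-\Lambda$, with $U_s$ uniform on $\U_s$. By convexity, $\Ex[\exp\varphi]\leq1$, so $\Ex[\exp\varphi_{\fL}]\leq1$ for every $\fL$. Define
\begin{equation}
 \Gamma(T_{\cS})\equiv\rho'+\sum_{\fL:\ \cS[\fL]\text{ is a chain}}\pi(\fL)\exp\varphi_{\fL}(T_{\cS[\fL]}).
 \label{eq:Gamma}
\end{equation}
For random tables, let $\Gamma_s(T_1,\ldots,T_s)\equiv\Ex[\Gamma|T_1,\ldots,T_s]$. Then $\Gamma_0\leq1$ and $\Gamma_\sigma=\Gamma$.

Give Message $s$ a provisional set of $M'_s\equiv\lceil|\U_s|/(8\sigma L^2N_s^2)\rceil$ values. For each value, draw $L$ independent random tables, its \emph{candidates}. A value \emph{collides} if one of its candidates shares an entry with a candidate of a different value of the same message. Let $\M_s$ be the set of values that do not collide.

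Given provisional values $m_{\cS}$, tables are selected in the order $s=1,\ldots,\sigma$. The table $T_s$ is the first candidate of $m_s$ that minimizes $\Gamma_s(T_1,\ldots,T_{s-1},\cdot)$. This combines the method of conditional expectations with Willems's idea \cite{W90} of picking a good codeword within a bin.

\begin{lem}
\label{lem:local}
Every holder of Message $s$ can compute $T_s(K)$.
\end{lem}
\begin{IEEEproof}
Only terms of (\ref{eq:Gamma}) with $s\in\cS[\fL]$ affect the minimization. In $\Gamma_s$, such a term depends only on $T_s$ and on tables $T_t$ with $t<s$ in the same chain. By (\ref{eq:order}), these satisfy $\I(t)\supset\I(s)$. By induction on $s$, every holder of $s$ can compute those tables, and hence $T_s$. It also knows the keys in $\fK(s)$.
\end{IEEEproof}

Encoder $i$ feeds $\{T_s(K)\}_{s\in\cS(i)}$ to its base encoder. Decoder $j$ runs its base decoder. For each $s\in\D(j)$, it outputs the value in $\M_s$ whose candidates contain the decoded index, or a default value if there is none. The new decoders are correct whenever the base decoders are.

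\begin{thm}
\label{thm:code}
For every channel and every base code, the candidates can be chosen so that
\begin{equation}
 |\M_s|\geq\frac{|\U_s|}{16\sigma L^2N_s^2}\quad\text{for all }s,
 \qquad
 e_{\max}\leq\frac{\Lambda+\sigma\gamma+\rho\,(B+\sigma\ln L)}{\lambda},
 \label{eq:code}
\end{equation}
where $\rho$ is defined in (\ref{eq:rho}).
\end{thm}

\begin{rem}
This is an existence result. We do not claim that the tables can be stored or selected efficiently.
\end{rem}

\section{Proof of Theorem~\ref{thm:code} and Achievability}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:code}}

We show that each of three requirements fails with probability at most $1/4$.

\emph{Few collisions.} A given value collides with probability at most $(M'_s-1)L^2N_s^2/|\U_s|\leq1/(8\sigma)$. By Markov's inequality and a union bound, $|\M_s|\geq M'_s/2$ for all $s$ with probability at least $3/4$. This gives the size bound in (\ref{eq:code}).

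\emph{Terms that are chains.} Fix provisional values $m_{\cS}$ and an index $s$. The candidates of $m_s$ are independent of the selected tables $T_1,\ldots,T_{s-1}$. Given those tables, the $L$ candidate values of $\Gamma_s$ are independent and positive, with mean $\Gamma_{s-1}$. By Markov's inequality, all of them exceed $(1+\gamma)\Gamma_{s-1}$ with probability at most
\[
 (1+\gamma)^{-L}\leq\exp(-L\gamma/2)\leq\exp(-B).
\]
There are at most $\sigma\prod_s|\U_s|$ choices of $(m_{\cS},s)$. So, with probability at least $3/4$, the selected tables satisfy $\Gamma\leq(1+\gamma)^\sigma$ for every $m_{\cS}$. By concavity of $\ln$, with the weight $\rho'$ placed on $\ln1=0$,
\begin{equation}
 \sum_{\fL:\ \cS[\fL]\text{ is a chain}}\pi(\fL)\varphi_{\fL}\leq\ln\Gamma\leq\sigma\gamma.
 \label{eq:chain}
\end{equation}

\emph{Terms that are not chains.} If $\rho'=0$, there is nothing to prove. Otherwise, let $\varphi^*$ be the sum of the remaining terms of (\ref{eq:decomp}), divided by $\rho'$. By convexity, $\Ex[\exp\varphi^*]\leq1$ for random tables. There are at most $L^\sigma\prod_s|\U_s|$ ways to pick one candidate for each message. By Markov's inequality and a union bound, with probability at least $3/4$ all of them satisfy
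\begin{equation}
 \varphi^*\leq B+\sigma\ln L.
 \label{eq:nonchain}
\end{equation}

Fix candidates that meet all three requirements. For every $m_{\cS}$, we have $e(m_{\cS})\leq\Ex_K[e_0(\{T_s(K)\})]$. Combining (\ref{eq:decomp}), (\ref{eq:rho}), (\ref{eq:chain}) and (\ref{eq:nonchain}) gives
$\lambda e(m_{\cS})-\Lambda\leq\sigma\gamma+\rho(B+\sigma\ln L)$.
\hfill\IEEEQED

\subsection{Achievability for General Channels}

Let $R_{\cS}\in\RIT(\e)=\ROP(\e)$. Take base codes with these rates and average error at most $\e_n$, where $0<\e_n\to\e$. Restricting the messages to independent uniformly random subsets preserves the expected average error. We may therefore assume $|\U_s|\leq\lceil2^{nR_s}\rceil$, so that $B=O(n)$.

Use at most $\lceil2\log n\rceil$ bits of each key. After this truncation, $\rho=O(2^{-\beta_n}+n^{-2})$. With $\gamma\equiv1/n$, both $L$ and $N_s$ are polynomial in $n$, so each message loses only $O(\log n)$ bits. Moreover,
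\[
 \Delta_n\equiv\sigma\gamma+\rho(B+\sigma\ln L)=O(n2^{-\beta_n}+1/n).
\]
In Part 1) of Theorem~\ref{thm:main}, $\Delta_n$ is bounded and $\e_n\to0$. Taking $\lambda\equiv\ln(1/\e_n)$ gives
\[
 e_{\max}\leq\frac{\ln2+\Delta_n}{\ln(1/\e_n)}\to0.
\]
In Part 2), $\Delta_n\to0$. Taking $\lambda\equiv\sqrt{\Delta_n}$ gives
\[
 e_{\max}\leq\e_n\frac{\exp\lambda-1}{\lambda}+\sqrt{\Delta_n}\to\e.
\]
Hence $R_{\cS}\in\RMAX(\e)$ in both cases.
\hfill\IEEEQED

\subsection{Achievability for Stationary Memoryless Channels}

Let $R_{\cS}\in\RIT(0)$ and $\theta\in(0,1)$. Appendix~\ref{app:concat} provides base codes with rates $\theta R_{\cS}$, $B=O(n)$ and $\e_0=\exp(-2\alpha n)$ for some $\alpha>0$.

Suppose first that $\beta_n$ is finite and $\beta_n=o(n)$. Use at most $\beta_n$ bits of each key, which keeps $\rho\leq\sigma^22^{-\beta_n}$. Take $\gamma\equiv2^{-\beta_n}$ and $\lambda\equiv\alpha n$. Each message loses $O(\beta_n+\log n)=o(n)$ bits, and $\Lambda\leq\exp(-\alpha n)$. Thus (\ref{eq:code}) gives $e_{\max}=O(2^{-\beta_n})$, which completes Theorem~\ref{thm:sharp}.

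For arbitrary $\beta_n\to\infty$, repeat the argument with $\min\{\beta_n,\lceil\sqrt n\rceil\}$ in place of $\beta_n$. It gives $\theta R_{\cS}\in\RMAX(0)$. Since $\RMAX(0)$ is closed, letting $\theta\to1$ proves sufficiency in Part 3) of Theorem~\ref{thm:main}.
\hfill\IEEEQED

\appendix
\subsection{The Average-Error Region}
\label{app:average}

We prove $\ROP(\e)=\RIT(\e)$ by the information-spectrum method \cite{H03}. The converse and the encoders follow \cite{M22}, with random binning as the hash functions. The use of Jensen's inequality follows \cite{YAG13}.

\emph{Converse.} Given deterministic codes for $R_{\cS}\in\ROP(\e)$, let $Z_s$ be the uniform Message $s$ and put $r_s\equiv0$. The joint law has the form (\ref{eq:law}), and (\ref{eq:enc}) holds for large $n$. Given $(Y_j,Z_{\D(j)\setminus\D'})$, only one value of $Z_{\D'}$ is decoded correctly. So the probability that Decoder $j$ is correct while (\ref{eq:dec}) fails for a given $\D'$ is at most $2^{-n\gamma}$. Hence $\Prob(\T_\gamma)\geq1-e_{\mathrm{av}}-o(1)$.

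\emph{Achievability.} Let $R_{\cS}\in\RIT(\e)$ and $\cS_+\equiv\{s:R_s>0\}$. Take $\gamma>0$ with $(2\sigma+2)\gamma<R_s$ on $\cS_+$, and set
\begin{align*}
 |\C_s|&\equiv\lceil2^{n(r_s+2\sigma\gamma)}\rceil,&
 |\M_s|&\equiv\lceil2^{n(R_s-(2\sigma+2)\gamma)}\rceil&&\text{for }s\in\cS_+,\\
 |\C_s|&\equiv\lceil2^{n(r_s-2\gamma)}\rceil,&
 |\M_s|&\equiv1&&\text{for }s\notin\cS_+.
\end{align*}
Then $J_s\equiv|\C_s||\M_s|$ satisfies $J_s-1\leq4\cdot2^{n(R_s+r_s-2\gamma)}$. Assign each $z_s$ an independent uniform label $(F_s(z_s),G_s(z_s))\in\C_s\times\M_s$. Draw $c_s$ uniformly from $\C_s$, and reveal the labels and $c_{\cS}$ to everyone.

Process the sets $\I'\in\fI$ in order of decreasing size. Using a common seed, the encoders in $\I'$ draw $z_{\cS(\I')}$ from $\mu(\cdot|z_{\oS(\I')})$, conditioned on each $z_s$ having the label $(c_s,m_s)$. If the condition has probability zero, they use a default value. Encoder $i$ then draws $x_i$ from $\mu(\cdot|z_{\cS(i)})$. Decoder $j$ picks any $z'_{\D(j)}$ that satisfies its inequalities (\ref{eq:dec}) and $F_s(z'_s)=c_s$ for all $s\in\D(j)$. It outputs $\{G_s(z'_s)\}_{s\in\D(j)}$.

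Fix $(z_{\cS},y_{\J})\in\T_\gamma$ with $\mu(z_{\cS})>0$. Let $\mathcal A$ be the event, over the labels, that no decoder has a \emph{competitor}. A competitor satisfies (\ref{eq:dec}), has the same $F$-labels as $z_{\D(j)}$, and differs from it in some coordinate in $\cS_+$. At most $2^{n(\sum_{s\in\D'}r_s+\gamma)}$ tuples satisfy (\ref{eq:dec}) and differ from $z_{\D(j)}$ exactly on $\D'$. If $\D'$ meets $\cS_+$, each has the same $F$-labels with probability at most $2^{-n(\sum_{s\in\D'}r_s+2\gamma)}$. Thus $\Prob(\mathcal A)=1-O(2^{-n\gamma})$.

Let $V_{\I'}$ be $\prod_{s\in\cS(\I')}J_s$ times the $\mu(\cdot|z_{\oS(\I')})$-probability of the tuples with the same labels as $z_{\cS(\I')}$. Averaging over the labels and using (\ref{eq:enc}),
\[
 \Ex[V_{\I'}]
 =1+\sum_{\emptyset\neq\cS'\subset\cS(\I')}\mu(z_{\cS'}|z_{\oS(\I')})\prod_{s\in\cS'}(J_s-1)
 =1+O(2^{-n\gamma}).
\]
Given the labels, the tuple $z_{\cS}$ determines $(c_{\cS},m_{\cS})$. The scheme produces it, together with these values, with probability at least $\mu(z_{\cS})/\prod_{\I'}V_{\I'}$. On $\mathcal A$, all decoders are then correct. Jensen's inequality, applied conditionally on $\mathcal A$, gives
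\[
 \Ex\Bigl[\frac{\mathbf 1_{\mathcal A}}{\prod_{\I'}V_{\I'}}\Bigr]
 \geq\frac{\Prob(\mathcal A)^{|\fI|+1}}{\prod_{\I'}\Ex[V_{\I'}]}
 =1-O(2^{-n\gamma}),
\]
uniformly on $\T_\gamma$. The success probability is therefore at least $(1-o(1))\Prob(\T_\gamma)$. Fix the labels, $c_{\cS}$ and all seeds to obtain deterministic codes, and let $\gamma\to0$.
\hfill\IEEEQED

\subsection{Exponentially Small Average Error}
\label{app:concat}

We use concatenation \cite{F66}. Let the channel be stationary and memoryless, let $R_{\cS}\in\ROP(0)$, and let $\theta\in(0,1)$. For small $\delta>0$ and large $k$, take a deterministic code of length $k$ with average error at most $\delta$ and message set sizes $q_s\geq2^{k(1-\delta)R_s}$. Use it $\ell\equiv\lfloor n/k\rfloor$ times.

A Hamming ball of radius $4\delta\ell$ in $\mathbb Z_{q_s}^\ell$ has at most $2^\ell q_s^{4\delta\ell}$ points. Greedy selection thus gives an outer code for Message $s$ with minimum distance greater than $4\delta\ell$ and at least $2^{-\ell}q_s^{(1-4\delta)\ell}$ words. Its asymptotic rate is at least $(1-4\delta)(1-\delta)R_s-1/k$. For suitable $\delta$ and $k$, this is at least $\theta R_s$ whenever $R_s>0$. The logarithm of its size is $O(n)$.

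Add an independent uniform shift, known to everyone, to each outer code. The inner messages are then independent and uniform, so the $\ell$ blocks fail independently. By Hoeffding's inequality, more than $2\delta\ell$ blocks fail with probability at most $\exp(-2\delta^2\ell)$. Otherwise, minimum-distance decoding succeeds at every decoder. Fixing the best shifts gives deterministic codes with $e_{\mathrm{av}}\leq\exp(-2\alpha n)$ for some $\alpha>0$ and all large $n$.
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{M22} J. Muramatsu, ``Channel codes for relayless networks with general message access structure,'' arXiv:2206.00792, 2022.
\bibitem{SV06} A. Somekh-Baruch and S. Verd\'u, ``General relayless networks: Representation of the capacity region,'' in \emph{Proc. IEEE ISIT}, 2006.
\bibitem{MM18} J. Muramatsu and S. Miyake, ``Multi-terminal codes using constrained-random-number generators,'' in \emph{Proc. ISITA}, 2018; arXiv:1801.02875.
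\bibitem{W90} F. M. J. Willems, ``The maximal-error and average-error capacity region of the broadcast channel are identical: A direct proof,'' \emph{Probl. Control Inform. Theory}, vol.~19, pp.~339--347, 1990.
\bibitem{D78} G. Dueck, ``Maximal error capacity regions are smaller than average error capacity regions for multi-user channels,'' \emph{Probl. Control Inform. Theory}, vol.~7, pp.~11--19, 1978.
\bibitem{C14} N. Cai, ``The maximum error probability criterion, random encoder, and feedback, in multiple input channels,'' \emph{Entropy}, vol.~16, pp.~1211--1242, 2014.
\bibitem{NEL} P. Noorzad, M. Effros, and M. Langberg, ``Can negligible cooperation increase network reliability?'' arXiv:1601.05769, 2016.
\bibitem{NLE} P. Noorzad, M. Langberg, and M. Effros, ``Negligible cooperation: Contrasting the maximal- and average-error cases,'' arXiv:1911.10449, 2019.
\bibitem{A78} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, pp.~159--175, 1978.
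\bibitem{L04} M. Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE FOCS}, 2004.
\bibitem{F92} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.
\bibitem{N91} I. Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inform. Process. Lett.}, vol.~39, pp.~67--71, 1991.
\bibitem{M86} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inform. Theory}, vol.~32, pp.~445--446, 1986.
\bibitem{H03} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{YAG13} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1303.0696.
\bibitem{F66} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
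\end{thebibliography}
\end{document}
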